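# The Price of Structure in Abstracted Model Reduction: Nearly Tight Order Bounds for Passive Interconnected Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abstracted model reduction rests on the expectation that an assembly with a simple response can be described by simple parts. We determine how far this holds for stable interconnections of linear passive subsystems through a static passive coupling, with errors measured in the $\mathcal H_\infty$-norm of the scattering matrix. Suppose that the assembly has $m_C$ external inputs and lies within $e$ of some stable, unstructured model of order $R$. We show that all subsystems can be replaced by passive models of order $O(m_CR\,\ell^4/\varepsilon)$ each, such that the interconnection is stable and its error is at most $2e+\varepsilon$. Here $\ell$ is logarithmic in $R$, $1/\varepsilon$ and the steepest slope of the unstructured model. The bound does not depend on the number of subsystems, their orders, their interface dimensions or a stability margin. For $m_C\ge2$ and sufficiently small $\varepsilon$, we construct interconnections that require order $\Omega(m_CR/\varepsilon)$. If the $(R+1)$st eigenvalues of both closed-loop Gramians, in energy coordinates, are at most $\varepsilon^2$, then order $R$ per external input and output suffices, up to logarithms. This gives an a priori error bound in terms of the true Gramians. Each reduced subsystem may also be connected to a slightly damped version of its full environment. We prove that this damping cannot be omitted in general.

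**Index Terms.** Model reduction, interconnected systems, passivity, stability preservation, error bounds.

## I. Introduction

Lithography machines, circuits and power grids are modelled as interconnections of subsystems. When such a model is too large, one would like to reduce the subsystems and keep the interconnection, because the parts are designed and updated separately. This restriction may be costly. A simple external response can result from cancellations between complicated parts, and it is not evident that simple parts can reproduce it.

Existing methods do not quantify this cost. Bounds for separate subsystem reduction [2], [3], recently applied to power systems in [4], involve closed-loop interface gains and require each subsystem to meet its own error budget. Balancing the diagonal blocks of the closed-loop Gramians [5] takes the environment into account, and a variant preserves passivity [6], but neither has an a priori error bound. Block-diagonal solutions of Lyapunov inequalities do give bounds [7]–[9], in terms of quantities that are not compared with the unstructured optimum. Block-diagonal Krylov projections match moments [10], and [11] bounds the error of projections that retain input and output nodes. The energy-based bounds of [12], [13] concern a single passive system.

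Poort, Janssen, Besselink, Fey and van de Wouw [1] introduced *abstracted model reduction*. They replace the environment of a subsystem by a low-order abstraction, augment the ports, reduce the subsystem in this smaller loop, and substitute the true environment. Low orders suffice in their experiments, and their robust variant certifies the orders it selects. Two questions remain: how large must the orders be, and when is the final substitution harmless? We study both for passive interconnections.

Our first contribution is the worst-case price of structure, up to logarithms. Whenever an unstructured model of order $R$ is accurate, passive subsystem models of order about $m_CR/\varepsilon$ are accurate as well (Theorem 1). This is necessary in the worst case for $m_C\ge2$ and small $\varepsilon$ (Theorem 3). If the order may scale with a subsystem's own number of inputs instead of $m_C$, then the subsystem needs no model of its environment: the poles and the slope of the unstructured model are a sufficient abstraction.

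Second, the factor $1/\varepsilon$ disappears when the closed-loop Gramians decay (Theorem 2). The resulting a priori bound (Corollary 1) uses ordinary Gramians and does not deteriorate with the number of subsystems. To our knowledge, it is the first such $\mathcal H_\infty$-bound for general passive interconnections.

Third, we analyse the substitution step. It is safe when the environment is given a slight additional damping, or is itself uniformly damped (Corollary 2). Otherwise it can fail for *every* reduced subsystem, even when the assembly is almost static (Theorem 4).

Several tools are classical: frequency transformations [14], lossless embedding [15], Hermite's interpolation formula [16], Bernstein inequalities for rational functions [17], geometric clustering of poles [18], Hankel-norm approximation [19], and blockwise two-sided projection [10]. The examples use repeated squaring, a familiar device in complexity theory, and the principle of the tuned vibration absorber.

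Section II states the problem. Section III presents the reduction method, and Section IV analyses its error. Section V derives the a priori bounds, Section VI gives the lower bounds, and Section VII concludes.

*Notation:* $\mathbb T$ is the unit circle, $\|\cdot\|$ is the spectral norm, and $\|\cdot\|_\infty$ is its supremum over $\mathbb T$. For a scalar analytic function $h$, $\|h\|_2$ is the $\ell^2$-norm of its Taylor coefficients. The order of a transfer matrix is its McMillan degree. Lists of points are counted with multiplicity. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$.

## II. Problem setting

### A. Interconnected system representation

We use the delay variable $\lambda$, so that stable transfer matrices are analytic on the closed unit disc. Continuous-time models are covered by $\lambda=(\omega_0-s)/(\omega_0+s)$, which preserves order, stability and the $\mathcal H_\infty$-norm.

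Subsystem $j\in\{1,\dots,k\}$ has $m_j$ inputs $u_j$, output $y_j$, state $x_j$ and next state $v_j$:

$$
\begin{bmatrix}v_j\\y_j\end{bmatrix}=S_j\begin{bmatrix}x_j\\u_j\end{bmatrix},\qquad S_j=\begin{bmatrix}A_j&B_j\\C_j&D_j\end{bmatrix},\qquad x_j=\lambda v_j. \tag{1}
$$

Its transfer matrix is $\Sigma_j(\lambda)=D_j+\lambda C_j(I-\lambda A_j)^{-1}B_j$. All system matrices are real.

A system is *passive* if its system matrix has norm at most one. In that case $D_j+C_jZ(I-A_jZ)^{-1}B_j$ is a contraction whenever $\|Z\|<1$. Conversely, by the bounded real lemma, every stable transfer matrix of norm at most one has a passive minimal realization. Passive mechanical and electrical components take this form in wave variables and energy coordinates.

The subsystems are connected to each other, to $m_C$ external inputs $w$ and to $p_C$ external outputs $z$ by

$$
\begin{bmatrix}z\\u\end{bmatrix}=K\begin{bmatrix}w\\y\end{bmatrix},\qquad K=\begin{bmatrix}K_{11}&K_{12}\\K_{21}&K_{22}\end{bmatrix}. \tag{2}
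$$

Eliminating $u$ and $y$ gives $v=Ax+Bw$ and $z=Cx+Dw$, with transfer matrix $G$. The loop $\mathcal F_l(E,\Sigma)$ of an environment $E$ and a system $\Sigma$ in [1] is the case where $k=2$ and $K$ is a permutation.

**Assumption 1.** All subsystems are passive and $\|K\|\le1$. The interconnection is well-posed, that is, $I-K_{22}\operatorname{diag}(D_j)$ is invertible, and $A$ has spectral radius below one.

Adding the energy inequalities of (1) and (2) shows that $(A,B,C,D)$ is passive. Its Gramians, defined by $P=APA^\top+BB^\top$ and $Q=A^\top QA+C^\top C$, therefore satisfy $P,Q\preceq I$. In particular,

$$
\|h(A)B\|\le\|h\|_2 \tag{3}
$$

for every $h$ analytic on the closed disc. Let $\tau_i\le1$ be the larger of the $i$th largest eigenvalues of $P$ and $Q$, and zero if $i$ exceeds the state dimension.

### B. Structure-preserving model reduction

A *damping map* is a real rational function $\psi$ with $\psi(0)=0$ and $|\psi|<1$ on the closed disc. The composition $\Sigma_j\circ\psi$ is the full subsystem with frequency-dependent damping added to each state.

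**Definition 1.** A *structured reduction with orders $r_j$ and error $\delta$* consists of a damping map $\psi$ and passive models $\hat\Sigma_j$ of order at most $r_j$, with the following property. For every $J\subseteq\{1,\dots,k\}$, connect $\hat\Sigma_j$ for $j\in J$ and $\Sigma_j\circ\psi$ for $j\notin J$ through $K$. The result is well-posed and asymptotically stable, and its transfer matrix satisfies $\|G_J-G\|_\infty\le\delta$.

The choice $J=\{1,\dots,k\}$ is ordinary structure-preserving reduction, in which $\psi$ does not appear. The choice $J=\{j\}$ places one reduced subsystem in its full, damped environment.

### C. Problem statement

Let $G_R$ be any stable real transfer matrix of order at most $R$, where $R\ge1$, and let $A_R$ be its minimal state matrix. It need not be passive or structured. Fix $0<\varepsilon\le1$ and put

$$
e=\|G-G_R\|_\infty,\qquad T=\|G_R'\|_\infty,\qquad \ell=\log_2\frac{2(R+T)}{\varepsilon}. \tag{4}
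$$

We assume throughout that $e\le1$, which the zero model already achieves. By Bernstein's inequality [17], $T\le4R/(1-\operatorname{rad}A_R)$, where $\operatorname{rad}$ is the spectral radius. Light damping of $G_R$ thus enters $\ell$ only logarithmically.

We seek the orders needed for a structured reduction with error $2e+\varepsilon$.

## III. Damped reduction framework

### A. The algorithm

A response of low order cannot vary quickly away from its poles. Every subsystem can therefore be given a damping, adapted to these poles, that is almost invisible at the external ports. This damping suppresses all much finer internal dynamics. Set

$$
\gamma=1-\frac{\varepsilon}{8(R+T)},\qquad L=\Big\lceil\log_2\frac1{1-\gamma}\Big\rceil\le\ell+3 .
$$

**Algorithm 1.** *Damped abstracted reduction.*

1. **Abstraction.** Replace each $\Sigma_j(\lambda)$ by $\Sigma_j(\gamma\lambda)$. Construct the function $\varphi$ of Section III-B from a list containing the eigenvalues of $\gamma A_R$.
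2. **Augmentation.** Replace every delay by a lossless two-port whose first entry is $\varphi$.
3. **Reduction.** Project each augmented subsystem onto the subspace given in Section IV.
4. **Substitution.** Discard the added ports, replace $\lambda$ by $\gamma'\lambda$ with $\gamma'<1$ close to one, and reconnect through $K$.

The resulting damping map is $\psi(\lambda)=\gamma\varphi(\gamma'\lambda)$.

### B. The damping profile

Let $a_1,\dots,a_{R_0}$ be a list that is closed under conjugation, with $R\le R_0\le3R$ and $|a_i|\le\gamma$. Put $\omega_i=a_i/|a_i|$, or $\omega_i=1$ if $a_i=0$. Let $\mathcal B$ list all $a_i$ and all points $(1-2^{-l})\omega_i$, $0\le l\le L$. Its length is $N=R_0(L+2)\lesssim R\ell$. For $0<\eta\le1/48$, define the real rational functions

$$
\beta(\lambda)=\prod_{b\in\mathcal B}\frac{\lambda-\bar b}{1-b\lambda},\qquad g(\lambda)=\sum_{b\in\mathcal B}\frac{1+b\lambda}{1-b\lambda},\qquad \varphi(\lambda)=\lambda\,\frac{g(\lambda)-\eta}{g(\lambda)+\eta},
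$$

and $\mu(\lambda)=\lambda\beta'(\lambda)/\beta(\lambda)$. On $\mathbb T$,

$$
\mu(\lambda)=|\beta'(\lambda)|=\operatorname{Re}g(\lambda)=\sum_{b\in\mathcal B}\frac{1-|b|^2}{|1-b\lambda|^2}. \tag{5}
$$

Since $\operatorname{Re}g>0$ on the closed disc, $\varphi$ is a damping map.

**Lemma 1.** Let $\lambda\in\mathbb T$, and write $\mu=\mu(\lambda)$.

(i) $R\le\mu\le2^{L+1}N$ and $|g(\lambda)|\lesssim\ell\mu$.

(ii) On the disc $|\zeta-\lambda|\le1/(24\mu)$, the functions $g$ and $\beta$ are analytic, and
$$|g(\zeta)-g(\lambda)|\lesssim\ell\mu^2|\zeta-\lambda|,\qquad|\beta(\zeta)|^2\le \exp(12\mu|\zeta-\lambda|).$$
If also $|\zeta|\ge1$, then $|\beta(\zeta)|^2\ge1+\mu(|\zeta|-1)/2$.

(iii) With $\varphi=\varphi(\lambda)$,
$$|\varphi-\lambda|\le\frac{2\eta}{\mu},\qquad 1-|\varphi|^2\gtrsim\frac{\eta}{\ell^2\mu},\qquad\frac{|\varphi-\lambda|^2}{1-|\varphi|^2}=\frac\eta\mu .$$

(iv) If the eigenvalues of the state matrix of a system $H$ form a sublist of $\mathcal B$, then $\|H\circ\varphi-H\|_\infty\le144\,\eta\|H\|_\infty$.

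*Proof.* Put $\vartheta_i=|1-\omega_i\lambda|\le2$ and $\delta_i=\vartheta_i+2^{-L}\le3$. Each point associated with $a_i$ has the form $b=(1-t)\omega_i$ with $2^{-L}\le t\le1$. Hence

$$|1-b\lambda|^2=t^2+(1-t)\vartheta_i^2\ge\max(t,\vartheta_i/2)^2\ge\delta_i^2/9 .$$

The largest $t\in\{1,\frac12,\dots,2^{-L}\}$ with $t\le\delta_i$ is at least $\delta_i/3$. Its point contributes at least $t/(t^2+\delta_i^2)\ge1/(4\delta_i)$ to (5). Consequently,

$$
\max_{b}\frac1{|1-b\lambda|}\le12\mu,\qquad\sum_{b}\frac1{|1-b\lambda|}\le12(L+2)\mu. \tag{6}
$$

Each term of (5) is at most $2^{L+1}$, and $\mathcal B$ contains the origin at least $R$ times. This proves (i).

On the disc in (ii), (6) gives $\frac12\le|1-b\zeta|/|1-b\lambda|\le\frac32$. The claims now follow from (5), (6), the bound $|\zeta|^2-1\le3|\zeta-\lambda|$, and the identities

$$g(\zeta)-g(\lambda)=\sum_b\frac{2b(\zeta-\lambda)}{(1-b\zeta)(1-b\lambda)},\qquad|\beta(\zeta)|^2=\prod_b\Big(1+\frac{(|\zeta|^2-1)(1-|b|^2)}{|1-b\zeta|^2}\Big).$$

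Part (iii) follows from (i), $|\varphi-\lambda|=2\eta/|g+\eta|$ and $1-|\varphi|^2=4\eta\mu/|g+\eta|^2$.

In (iv), $H/\beta$ is analytic and bounded outside the unit disc. The maximum principle gives $\|H(\zeta)\|\le\|H\|_\infty\max(1,|\beta(\zeta)|)\le2\|H\|_\infty$ on the disc in (ii). This disc contains $\varphi(\lambda)$, so Schwarz's lemma yields

$$\|H(\varphi(\lambda))-H(\lambda)\|\le3\|H\|_\infty\cdot24\mu\cdot2\eta/\mu. \qquad ∎$$

## IV. Error analysis

In this section, $\varphi$ is as above and the interconnection is any one that satisfies Assumption 1. We compare the reduced interconnection with the damped one, whose transfer matrix is $G\circ\varphi$.

### A. Error relations

The projection subspaces come from approximate solutions of the damped state equation.

**Definition 2.** A *test function* is a bounded function $X$ on $\mathbb T$ whose values have the size of $B$. Put

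$$V=\varphi AX+B,\qquad\rho=V-X,\qquad\nu(X)=\sup_{\mathbb T}\frac{\|\rho\|}{\sqrt{1-|\varphi|^2}},$$

and let $X_j,V_j$ be the block rows of subsystem $j$. We say that $X$ has *degree* $d$ and *widths* $c_j$ if there are real matrix polynomials $\Pi_j$, of degree at most $d$ and with $c_j$ columns, such that

$$\operatorname{range}\begin{bmatrix}X_j(\lambda)\\V_j(\lambda)\end{bmatrix}\subseteq\operatorname{range}\Pi_j(\lambda)\qquad\text{for all }\lambda\in\mathbb T .$$

A *dual test function* is a test function of the interconnection with matrices $S_j^\top$ and $K^\top$.

For example, let $X$ be a real matrix polynomial divided by a real scalar polynomial without zeros on $\mathbb T$, both of degree at most $d_0$. Clearing denominators shows that $X$ has degree $d_0+N+1$ and widths $m_C$.

**Lemma 2.** Let $X$ be a test function of degree $d$ and widths $c_j$. There are passive models $\hat\Sigma_j$ of order at most $c_j(d+2N+2)$, with feedthrough $D_j$ and determined by $S_j$, $\varphi$ and $\Pi_j$, such that the following holds. For every $J$, the interconnection of $\hat\Sigma_j$, $j\in J$, and $\Sigma_j\circ\varphi$, $j\notin J$, is well-posed and passive, and

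$$\|G_J-G\circ\varphi\|_\infty\le2\nu(X).$$

If a dual test function $\tilde X$ of degree $d$ and widths $\tilde c_j$ is used as well, then orders $(c_j+\tilde c_j)(d+2N+2)$ give the bound $2\nu(X)\nu(\tilde X)$.

*Proof.* **Augmentation.** Write $\varphi=\lambda p/q$ with real polynomials of degree at most $N$, where $q$ has no zeros on the closed disc. By the Fejér–Riesz theorem, there is a real polynomial $f$ of degree at most $N$ with $|f|^2=|q|^2-|p|^2>0$ on $\mathbb T$. Writing $p^\sharp(\lambda)=\lambda^Np(1/\lambda)$, and likewise for $f$ and $q$, define

$$F=\frac1q\begin{bmatrix}\lambda p&\lambda f\\-f^\sharp&p^\sharp\end{bmatrix}.$$

This matrix is stable and unitary on $\mathbb T$. Its order therefore equals that of $\det F=\lambda q^\sharp/q$, which is at most $N+1$. Take a passive minimal realization $(A_F,B_F,C_F,D_F)$, and replace $x_j=\lambda v_j$ in (1) by

$$
\begin{bmatrix}x_j\\\tilde z_j\end{bmatrix}=(F\otimes I)\begin{bmatrix}v_j\\\tilde w_j\end{bmatrix}. \tag{7}
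$$

The first row of $F(0)$ vanishes, so no algebraic loop arises. We obtain a passive system with inputs $(u_j,\tilde w_j)$ and outputs $(y_j,\tilde z_j)$, whose state consists of the filter states. Denote its system matrix by $S_j^+$. Its channel from $u_j$ to $y_j$ is $\Sigma_j\circ\varphi$, with feedthrough $D_j$.

**An exact solution.** For $\lambda\in\mathbb T$ and any $w$, put

$$x=\varphi Xw,\qquad v=Vw,\qquad\tilde w=Ww,\qquad W=-(p/f)\rho .$$

Then $v=Ax+Bw$, and the first row of (7) holds because $\varphi V+(\lambda f/q)W=\varphi X$. These signals thus determine a solution of the augmented interconnection. Moreover, $\|W\|\le\nu(X)$.

In this solution, the next state of the filters in subsystem $j$ lies in the range of the real matrix polynomial

$$\Big(\operatorname{adj}(I-\lambda A_F)\,B_F\begin{bmatrix}0&f\\p&-p\end{bmatrix}\otimes I\Big)\Pi_j(\lambda),$$

which has degree at most $d+2N$. Let $O_j$ have orthonormal real columns whose span contains the columns of all its coefficients. At most $c_j(d+2N+1)$ columns are needed.

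**Projection.** The matrix $\operatorname{diag}(O_j^\top,I)\,S_j^+\operatorname{diag}(O_j,I)$ defines a passive system with unchanged feedthrough. Let $\hat\Sigma_j$ be its channel from $u_j$ to $y_j$. Both the state and the next state of the solution above lie in the range of $O_j$. The projected system therefore admits the same port signals.

Let $\mathcal T_J$ be the transfer matrix from $(w,\tilde w)$ to $(z,\tilde z)$ when the subsystems in $J$ are projected. This interconnection is well-posed, since the $D_j$ are unchanged, and it is passive. Hence $\Delta=\mathcal T_J-\mathcal T_\emptyset$ satisfies $\|\Delta\|_\infty\le2$, and $\Delta_{11}=G_J-G\circ\varphi$. For all but finitely many $\lambda\in\mathbb T$, the inputs determine the solution, so

$$\Delta\begin{bmatrix}I\\W\end{bmatrix}=0 .$$

Thus $\Delta_{11}=-\Delta_{12}W$, which gives the first bound.

**Two-sided projection.** Transpose all system matrices, including that of $F$. The same construction applies to $\tilde X$, with residual $\tilde\rho$ and $\tilde W=(\lambda p/f^\sharp)\tilde\rho$. Here $\|\tilde W\|\le\nu(\tilde X)$, and the state polynomial has degree at most $d+2N+1$. Include its coefficients in the span of $O_j$. Projection commutes with transposition, so also $[\,I\ \ \tilde W^\top]\Delta=0$. It follows that $\Delta_{11}=\tilde W^\top\Delta_{22}W$. ∎

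**Remark 1.** The residual enters through ports of a passive system, from which the gain is at most one. This is why neither an interface gain nor the number of subsystems appears in Lemma 2.

### B. Test functions of low degree

We first resolve the damped dynamics completely.

**Lemma 3.** For some $d\lesssim N\ell^2\eta^{-1}(\ell+\log(1/\eta))$, there is a test function of degree $d$ with $\nu(X)\le\eta$ of each of the following kinds:

(a) with widths $m_C$;

(b) with widths $m_j$, where $\Pi_j$ depends only on $S_j$, $\mathcal B$, $\eta$ and $\ell$.

*Proof.* Put $s=c_1\eta/\ell^2$ with a small absolute constant $c_1$, and $s_0=s/\max_{\mathbb T}\mu$. Let $\lambda\in\mathbb T$ and $|\zeta-\lambda|\le s/\mu(\lambda)$. Lemma 1 gives $\operatorname{Re}g(\zeta)\ge\mu/2$ and $|g(\zeta)+\eta|\lesssim\ell\mu$. Hence

$$1-\Big|\frac{g(\zeta)-\eta}{g(\zeta)+\eta}\Big|^2\gtrsim\frac{\eta}{\ell^2\mu},$$

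with a constant independent of $c_1$. Since $|\zeta|\le1+s/\mu$, a sufficiently small $c_1$ ensures $|\varphi(\zeta)|\le1-s/\mu$.

It follows that $\varphi$ is analytic, with $|\varphi|\le1-s_0$, on and inside the curve

$$\Gamma=\{(1+s/\mu(\lambda))\lambda:\lambda\in\mathbb T\}.$$

This curve has distance at least $s_0$ from $\mathbb T$. Its length is $\lesssim1$, because the angular derivative of $\mu$ is bounded by $|g'|\lesssim\ell\mu^2$. By Lemma 1(ii), $|\beta|^2\ge1+s/2$ on $\Gamma$.

For a real contraction $A_0$ and an integer $M\ge1$, define

$$Y(\lambda)=\frac1{2\pi i}\oint_\Gamma\Big(1-\frac{\beta(\lambda)^M}{\beta(\zeta)^M}\Big)(I-\varphi(\zeta)A_0)^{-1}\frac{d\zeta}{\zeta-\lambda}.$$

This is a matrix polynomial of degree less than $NM$ divided by $\prod_b(1-b\lambda)^M$. It is real by symmetry. By Cauchy's formula, the term $1$ in the integrand contributes $(I-\varphi(\lambda)A_0)^{-1}$. Estimating the other term gives, on $\mathbb T$,

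$$\|I-(I-\varphi A_0)Y\|\lesssim s_0^{-2}(1+s/2)^{-M/2}.$$

By Lemma 1(i), $\log(1/s_0)\lesssim\ell+\log(1/\eta)$. We can therefore choose $M\lesssim(\ell+\log(1/\eta))/s$, independently of $A_0$, such that

$$
\|I-(I-\varphi A_0)Y\|\le\epsilon_0:=\eta s_0^2/8\qquad\text{on }\mathbb T. \tag{8}
$$

For (a), take $A_0=A$ and $X=YB$. Then $\nu(X)\le\epsilon_0/\sqrt{s_0}\le\eta$.

For (b), take $A_0=\operatorname{diag}(A_j)$, so that $Y=\operatorname{diag}(Y_j)$. By (8), $Y^{-1}=I-\varphi A_0+\Xi$ with $\|\Xi\|\le4\epsilon_0\le s_0/2$. Define

$$X=(I-\varphi A+\Xi)^{-1}B .$$

Then $\|X\|\le2/s_0$ and $\rho=\Xi X$, so $\nu(X)\le8\epsilon_0s_0^{-3/2}\le\eta$.

Let $U_jw$ be the input of subsystem $j$ determined by $x=\varphi Xw$ and $w$. By (1), $V_j=\varphi A_jX_j+B_jU_j$. Comparing this with $V=X+\Xi X$ gives $X_j=Y_jB_jU_j$. Thus

$$\begin{bmatrix}X_j\\V_j\end{bmatrix}=\begin{bmatrix}Y_jB_j\\\varphi A_jY_jB_j+B_j\end{bmatrix}U_j ,$$

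and clearing the scalar denominator of the first factor gives $\Pi_j$. ∎

When most states are weakly excited, a much coarser resolution suffices.

**Lemma 4.** Suppose that

$$
\|\beta(A)h(A)B\|\le\sqrt\tau\,\|h\|_2 \tag{9}
$$

for every $h$ analytic on the closed disc. For every integer $M\ge1$, there is a test function of degree $\lesssim NM$ and widths $m_C$ with

$$\nu(X)^2\lesssim\eta(1+\tau M)+\frac{\tau\ell^2}{M\eta}.$$

*Proof.* Define

$$\kappa(\lambda,a)=\frac{1-\beta(\lambda)^M\beta(a)^M}{M\mu(\lambda)(1-\lambda a)},\qquad h(\lambda,a)=\frac{1-\beta(\lambda)\beta(a)\kappa(\lambda,a)}{1-\lambda a},$$

and $X(\lambda)=h(\lambda,A)B$. Since $\beta(\lambda)\beta(1/\lambda)=1$ and $\mu=\lambda\beta'/\beta$, the singularities at $\lambda a=1$ are removable, and $\kappa(\lambda,1/\lambda)=1$.

To find the degree, put $\chi(\lambda)=\prod_b(1-b\lambda)$. The function $\lambda\beta'\chi^{M+2}$ is a polynomial of degree at most $4NM$ without zeros on $\mathbb T$. Its product with $h$ is a polynomial in $\lambda$ of degree at most $4NM$, whose coefficients are real rational functions of $a$, analytic on the closed disc. So $X$ has the stated degree and widths.

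Fix $\lambda\in\mathbb T$ and take all norms in the variable $a$. For a real finite Blaschke product $\Theta$, the reproducing kernel $(1-\Theta(\lambda)\Theta(a))/(1-\lambda a)$ has squared norm $|\Theta'(\lambda)|$. Hence $\|\kappa\|_2^2=1/(M\mu)$, and (9) gives

$$
\|B-(I-\lambda A)X\|^2=\|\beta(A)\kappa(\lambda,A)B\|^2\le\frac{\tau}{M\mu}. \tag{10}
$$

Next, apply Lemma 1(ii) at $\bar\lambda$, where $\mu(\bar\lambda)=\mu(\lambda)$. It shows that $|\beta(a)^M|\le2$ on the disc $|a-\bar\lambda|\le1/(24M\mu)$. Thus $|\kappa|\le72$ on the boundary of this disc and on the part of $\mathbb T$ outside it. By Schwarz's lemma,

$$|1-\kappa|\lesssim\min(1,M\mu|1-\lambda a|)\qquad\text{for }a\in\mathbb T .$$

Integration gives $\|(1-\kappa)/(1-\lambda a)\|_2^2\lesssim M\mu$. Now write

$$h=\frac{1-\beta(\lambda)\beta(a)}{1-\lambda a}+\beta(\lambda)\beta(a)\,\frac{1-\kappa}{1-\lambda a}.$$

Applying (3) to the first term and (9) to the second yields

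$$
\|X\|^2\lesssim\mu(1+\tau M). \tag{11}
$$

Finally, $\rho=B-(I-\lambda A)X+(\varphi-\lambda)AX$. The claim follows from (10), (11) and Lemma 1(iii). ∎

## V. A priori bounds for structure-preserving reduction

### A. A bound from the external response

**Theorem 1.** Under Assumption 1, and with the notation (4), there are structured reductions with error $2e+\varepsilon$ and

(a) $r_j\lesssim m_CR\,\ell^4/\varepsilon$ for all $j$;

(b) $r_j\lesssim m_jR\,\ell^4/\varepsilon$ for all $j$, where $\hat\Sigma_j$ depends only on $S_j$, the eigenvalues of $A_R$ and the numbers $R,T,\varepsilon$.

In both cases, $|\psi(\lambda)-\lambda|\le\varepsilon/R$ on $\mathbb T$.

*Proof.* The subsystems $\Sigma_j(\gamma\lambda)$ have system matrices $S_j\operatorname{diag}(\gamma I,I)$. Their interconnection is $(\gamma A,B,\gamma C,D)$ and satisfies Assumption 1. Let the $a_i$ be the eigenvalues of $\gamma A_R$, padded with zeros to length $R$. Take $\eta=c_0\varepsilon$ with a small absolute constant $c_0$.

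Applied to the scaled interconnection, Lemmas 2 and 3 give passive models of the stated orders with

$$
\|G_J-G\circ(\gamma\varphi)\|_\infty\lesssim\eta\qquad\text{for all }J. \tag{12}
$$

Apply Lemma 1(iv) to $H(\lambda)=G_R(\gamma\lambda)$, which has norm at most $2$. Together with the maximum principle, this gives

$$\|G\circ(\gamma\varphi)-G_R\|_\infty\le e+\|H\circ\varphi-H\|_\infty+\|H-G_R\|_\infty\le e+288\eta+(1-\gamma)T .$$

Since $(1-\gamma)T\le\varepsilon/8$, a small $c_0$ ensures $\|G_J-G_R\|_\infty\le e+\varepsilon/2$. By Lemma 1(i) and (iii), it also ensures

$$|\gamma\varphi(\lambda)-\lambda|\le1-\gamma+2\eta/R\le\varepsilon/(2R)$$

on $\mathbb T$, and hence on the disc.

Now perform step 4 of Algorithm 1 with $\gamma'=\gamma$. Every closed-loop state matrix becomes $\gamma$ times a contraction, which gives asymptotic stability. The maximum principle yields

$$\|G_J(\gamma\,\cdot)-G\|_\infty\le(e+\varepsilon/2)+(1-\gamma)T+e\le2e+\varepsilon .$$

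Finally, $|\psi(\lambda)-\lambda|\le\varepsilon/(2R)+1-\gamma\le\varepsilon/R$ on $\mathbb T$. ∎

**Remark 2.** In (b), the subsystems are reduced independently, and identical subsystems receive identical reduced models. All that is needed about the environment is a list of at most $R$ poles and the number $T$.

### B. A bound from the closed-loop Gramians

We use two results of Glover [19], which transfer to the disc by the bilinear transformation. Let a stable real system have Hankel singular values $\sigma_1\ge\sigma_2\ge\cdots$. Then it has a stable real approximant of order at most $R$ whose Hankel operator differs from its own by $\sigma_{R+1}$ in norm. With a suitable feedthrough, the $\mathcal H_\infty$-error is at most $\sum_{i>R}\sigma_i$.

**Theorem 2.** Under Assumption 1, and with the notation (4), there is a structured reduction with error $2e+\varepsilon$, with $|\psi(\lambda)-\lambda|\le\varepsilon/R$ on $\mathbb T$, and with

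$$r_j\lesssim(m_C+p_C)\,R\,\ell\,\Big(1+\ell^4\,\frac{\tau_{R+1}}{\varepsilon^2}\Big)\qquad\text{for all }j.$$

*Proof.* Put $\tau=\tau_{R+1}$ and $\eta=c_0\varepsilon$. If $\tau>\eta/\ell$, the claim follows from Theorem 1(a). We therefore assume $\tau\le\eta/\ell$.

The system $(A,B,(I-A^\top A)^{1/2})$ has observability Gramian $I$. Its Hankel singular values are the square roots of the eigenvalues of $P$. Its Hankel operator maps a sequence $(w_t)_{t\ge0}$ to a sequence of norm $\|\sum_tA^tBw_t\|$.

Take a Hankel-norm approximant of order at most $R$, and let $\Theta$ be the Blaschke product whose zeros are the eigenvalues of its state matrix. By the Cayley–Hamilton theorem, the Hankel operator of the approximant annihilates the coefficient sequence of $\Theta h\,w_0$, for every $h$ and every constant vector $w_0$. Hence

$$
\|\Theta(A)h(A)B\|\le\sqrt\tau\,\|h\|_2. \tag{13}
$$

Let $\Theta_\gamma$ be the Blaschke product whose zeros are those of $\Theta$ multiplied by $\gamma$. The quotient $\Theta_\gamma(\gamma\zeta)/\Theta(\zeta)$ is analytic and bounded by one on the closed disc. Also, $\|h(\gamma\,\cdot)\|_2\le\|h\|_2$. Therefore (13) implies

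$$\|\Theta_\gamma(\gamma A)h(\gamma A)B\|\le\sqrt\tau\,\|h\|_2 .$$

The same argument for $(A^\top,C^\top)$ gives a second Blaschke product $\tilde\Theta_\gamma$.

Let the $a_i$ consist of the eigenvalues of $\gamma A_R$ and the zeros of $\Theta_\gamma$ and $\tilde\Theta_\gamma$, padded with zeros to length $3R$. Both Blaschke products divide $\beta$. So (9) holds for the scaled interconnection and for its transpose.

Take $M=\max(1,\lceil\tau\ell^2/\eta^2\rceil)$. Then $\tau M\le\tau+\tau^2\ell^2/\eta^2\le2$. Lemma 4 gives a test function and a dual test function with $\nu^2\lesssim\eta$. The two-sided bound of Lemma 2 now yields (12), with orders $\lesssim(m_C+p_C)NM$. The rest of the proof of Theorem 1 applies unchanged. ∎

The next result is an analogue of the tail bound of balanced truncation.

**Corollary 1.** Let Assumption 1 hold, let $\sigma_i$ be the Hankel singular values of $G$, and let $R\ge1$. Suppose that

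$$\varepsilon_R:=\sqrt{\tau_{R+1}}+\sum_{i>R}\sigma_i\in(0,\tfrac12].$$

Then there is a structured reduction with error $5\varepsilon_R$ and

$$r_j\lesssim(m_C+p_C)\,R\,\log^5\frac{2(R+\|G'\|_\infty)}{\varepsilon_R}.$$

*Proof.* By [19], there is a stable $G^\circ$ of order at most $R$ with $\|G-G^\circ\|_\infty\le\varepsilon_R$. Put $G_R(\lambda)=G^\circ(t\lambda)$, where $1-t=\varepsilon_R/(1+\|G'\|_\infty)$. Then $e\le2\varepsilon_R$, and Cauchy's estimate gives $T\le2/(1-t)$. Apply Theorem 2 with $\varepsilon=\varepsilon_R$, using $\tau_{R+1}\le\varepsilon^2$. ∎

### C. Substitution of the true environment

A subsystem has *decay rate* $\alpha\in(0,1)$ if $S_j\operatorname{diag}((1-\alpha)^{-1}I,I)$ is a contraction.

**Corollary 2.** In Theorem 1 or 2, suppose that all subsystems outside $J$ have decay rate $\alpha$ and that $R\ge1/\alpha$. Then the interconnection of $\hat\Sigma_j$, $j\in J$, with the unchanged $\Sigma_j$, $j\notin J$, is well-posed and asymptotically stable. Its error is at most $2e+2\varepsilon$.

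*Proof.* The feedthrough matrices are unchanged, and step 4 gives each $\hat\Sigma_j$ the decay rate $1-\gamma$. This proves well-posedness and stability.

Fix $\lambda\in\mathbb T$. Let $\Phi(\zeta)$ be the interconnection of $\hat\Sigma_j(\lambda)$, $j\in J$, and $\Sigma_j(\zeta)$, $j\notin J$. It is a contractive system matrix closed with $Z=\operatorname{diag}(\gamma\lambda I,(1-\alpha)\zeta I)$. Hence $\Phi$ is analytic and bounded by one for $|\zeta|<1/(1-\alpha)$, and $\|\Phi'\|\le1/\alpha$ on the closed unit disc. Therefore

$$\|\Phi(\lambda)-\Phi(\psi(\lambda))\|\le\frac{\varepsilon}{R\alpha}\le\varepsilon .$$

Since $\Phi(\psi(\lambda))=G_J(\lambda)$, the claim follows. ∎

The condition $R\ge1/\alpha$ can always be met by increasing $R$, which is only an upper bound on the order of $G_R$.

## VI. Limits of structure-preserving reduction

### A. The factor $m_CR/\varepsilon$ is necessary

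The following bound applies to every method, even if the reduced subsystems are neither passive nor stable.

**Theorem 3.** Let $m\ge2$, $R\ge1$ and $0<\varepsilon\le2^{-14}/\log_2m$. There is an interconnection satisfying Assumption 1, with $m_C=m$ and $p_C\lesssim m+\log(1/\varepsilon)$, such that $G$ has order $R$, $\|G'\|_\infty\le R$, and the following holds. Whenever real rational replacements of the subsystems achieve $\|\hat G-G\|_\infty\le\varepsilon$, a replacement with $m$ inputs has order at least $2^{-15}mR/\varepsilon$, and a scalar replacement has order at least $2^{-15}R/\varepsilon$.

*Proof.* The notation in this proof is local. Let $q\ge0$ be the largest integer with $2^q\le2^{-14}/\varepsilon$. Put $\kappa=1/8$, $\theta_i=(2/3)^i$ and $t'=\lfloor t/2\rfloor$.

We use scalar subsystems $a_i$ for $0\le i\le q$; $b_i,c_i,d_i$ for $0\le i<q$; $e_t$ for $1\le t\le m$; and $f_t$ for $2\le t\le m$. There is also one $m\times m$ subsystem $H$. Write $[a]$ for the output of subsystem $a$. The subsystem inputs are

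$$a_i\leftarrow\kappa\theta_iw_1,\qquad b_i\leftarrow\kappa\theta_iw_2,\qquad c_i\leftarrow\kappa\theta_i(w_1+w_2),\qquad d_i\leftarrow\kappa([a_i]+\kappa\theta_iw_2),$$

$$e_t\leftarrow\kappa w_t,\qquad f_t\leftarrow\kappa(w_t+w_{t'}),\qquad H\leftarrow\kappa w .$$

The external outputs are $\kappa$ times the left-hand sides below. The identities hold for arbitrary subsystem transfer functions:

$$
\begin{aligned}
[a_0]&=\kappa a_0w_1,\\
[c_i]-[a_i]-[b_i]&=\kappa\theta_i\big((c_i-a_i)w_1+(c_i-b_i)w_2\big),\\
[d_i]-\kappa[b_i]-\tfrac32\kappa[a_{i+1}]&=\kappa^2\theta_i\big((d_ia_i-a_{i+1})w_1+(d_i-b_i)w_2\big),\\
[a_q]-\theta_q[e_1]&=\kappa\theta_q(a_q-e_1)w_1,\\
[f_t]-[e_t]-[e_{t'}]&=\kappa\big((f_t-e_t)w_t+(f_t-e_{t'})w_{t'}\big),\\
[H]-([e_t])_{t=1}^m&=\kappa\big(H-\operatorname{diag}(e_t)\big)w .
\end{aligned}
\tag{14}
$$

The matrix $K/\kappa$ has absolute row sums at most $3$ and absolute column sums at most $12$. Hence $\|K\|\le6\kappa<1$.

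Choose the delay lines

$$a_i=b_i=c_i=d_i=\lambda^{2^iR},\qquad e_t=f_t=\lambda^{2^qR},\qquad H=\lambda^{2^qR}I .$$

They are passive and the interconnection has no feedback, so Assumption 1 holds. The only nonzero entry of $G$ is $\kappa^2\lambda^R$.

Now let the same letters denote replacements with error at most $\varepsilon$, evaluated at a point of $\mathbb T$ that is not one of their poles. Put $\varepsilon'=\varepsilon/\kappa^3$. Then $2^q\varepsilon'\le1/32$ and $\varepsilon'\log_2m\le1/32$. The first three lines of (14) give $|a_0-\lambda^R|\le\varepsilon'$, $|d_i-a_i|\le3\varepsilon'/\theta_i$ and

$$|a_{i+1}-a_i^2|\le(1+3|a_i|)\,\varepsilon'/\theta_i .$$

Thus $p_i=1+|a_i-\lambda^{2^iR}|$ satisfies $p_{i+1}\le p_i^2(1+4\varepsilon'/\theta_i)$. Taking logarithms,

$$2^{-q}\ln p_q\le\varepsilon'+2\varepsilon'\sum_{i\ge0}(3/4)^i=9\varepsilon' .$$

Every $t$ reaches $1$ in at most $\log_2m$ steps of the map $t\mapsto t'$. The last three lines of (14) therefore give

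$$\|H-\lambda^{2^qR}I\|\le(\exp(9/32)-1)+\varepsilon'/\theta_q+2\varepsilon'\log_2m+\varepsilon'<\tfrac12 .$$

The same bound holds for $|e_1-\lambda^{2^qR}|$. Hence neither $H$ nor $e_1$ has poles on $\mathbb T$, and $\det H$ and $e_1$ have winding numbers $m2^qR$ and $2^qR$. A rational function has at least as many zeros as its winding number, and the order of $H$ is at least that of $\det H$. Since $2^q>2^{-15}/\varepsilon$, both claims follow. ∎

For this example, $e=0$ and $\ell\lesssim\log(R/\varepsilon)$. Both parts of Theorem 1 are therefore tight in the worst case, up to logarithmic factors.

**Remark 3.** Theorem 1 fails without passivity of $K$. Take $m=2$ and any $q$, and multiply all outputs except the first by a large gain. This leaves $G$ unchanged. An error of at most $\kappa^2/2$ forces $|a_0-\lambda^R|\le\frac12$. For a sufficiently large gain, it also forces $|a_q-a_0^{2^q}|<2^{-2^q}$. Then $a_q$ has winding number $2^qR$, which is unbounded for fixed $R$ and fixed error.

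### B. The true environment cannot always be substituted

The environment in the next example has undamped modes, which the system suppresses as a vibration absorber would.

**Theorem 4.** For every $n\ge1$ and $\delta>0$, there are a passive environment $E$ and a scalar passive system $\Sigma$ of order $n$ with the following properties. The loop $G=\mathcal F_l(E,\Sigma)$ has $m_C=p_C=1$ and satisfies Assumption 1, with $\|G-1\|_\infty\le\delta$ and $\tau_1\le\delta$. Nevertheless,

$$\|\mathcal F_l(E,\hat\Sigma)-G\|_\infty\ge1$$

for every real rational $\hat\Sigma$ of order less than $n$ for which the loop is defined.

*Proof.* Let $\Sigma=\lambda^n$, with input $u$ and output $y$. For small $\alpha>0$, put $c_1=\cos\alpha^{3/4}$, $s_1=\sin\alpha^{3/4}$, $c_2=\cos\alpha$ and $s_2=\sin\alpha$. Define $E$ through the internal signals $\xi_1,\dots,\xi_4$:

$$
\begin{bmatrix}\xi_3\\u\end{bmatrix}=\begin{bmatrix}c_2&-s_2\\s_2&c_2\end{bmatrix}\begin{bmatrix}\xi_1\\(1-\alpha)\xi_2\end{bmatrix},\qquad
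\begin{bmatrix}z\\\xi_4\end{bmatrix}=\begin{bmatrix}c_1&-s_1\\s_1&c_1\end{bmatrix}\begin{bmatrix}w\\\xi_3\end{bmatrix},
$$

$$\xi_1=\lambda^{2n}\xi_4,\qquad\xi_2=\lambda^ny .$$

It consists of rotations, an attenuator and delays, so it is passive.

The closed loop consists of two delay lines of length $2n$. For $w=0$, their outputs $(\xi_1,\xi_2)$ are mapped to their inputs $(\xi_4,u)$ by

$$\mathcal M=\begin{bmatrix}c_1c_2&-c_1s_2(1-\alpha)\\s_2&c_2(1-\alpha)\end{bmatrix}=I+\alpha\begin{bmatrix}0&-1\\1&-1\end{bmatrix}+O(\alpha^{3/2}).$$

The matrix multiplying $\alpha$ is Hurwitz. A quadratic Lyapunov function therefore gives $\|\mathcal M^t\|\lesssim(1-c\alpha)^t$ for small $\alpha$ and an absolute $c>0$. The lines couple to $w$ and $z$ with gains at most $s_1$, so

$$\operatorname{tr}P+\operatorname{tr}Q\le4ns_1^2\sum_{t\ge0}\|\mathcal M^t\|^2\lesssim n\sqrt\alpha,\qquad\|G-c_1\|_\infty\le s_1^2\sum_{t\ge0}\|\mathcal M^t\|\lesssim\sqrt\alpha .$$

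This proves the claims about the original loop for sufficiently small $\alpha$.

Now connect $\hat\Sigma$ and put $h=(1-\alpha)\lambda^n\hat\Sigma$. Eliminating the internal signals gives

$$\hat G=\mathcal F_l(E,\hat\Sigma)=\frac{c_1-\lambda^{2n}r}{1-c_1\lambda^{2n}r},\qquad r=\frac{c_2-h}{1-c_2h}.$$

Suppose that $\operatorname{Re}h\le0$ or $h=\infty$ at some point with $\lambda^{2n}=1$. At this point,

$$|1-r|=(1-c_2)\Big|\frac{1+h}{1-c_2h}\Big|\le\frac{1-c_2}{c_2}\lesssim\alpha^2 .$$

Since $1-c_1\gtrsim\alpha^{3/2}$, it follows that

$$|\hat G+1|=\frac{(1+c_1)|1-r|}{|1-c_1r|}\lesssim\sqrt\alpha .$$

As $G$ is close to $1$, the error exceeds one for small $\alpha$.

Otherwise, $\hat\Sigma$ is finite and $\operatorname{Re}(\lambda^n\hat\Sigma)>0$ at all $2n$ such points. Then $\operatorname{Re}\hat\Sigma$ alternates in sign at consecutive points. Write $\hat\Sigma=p/q$ in lowest terms. The trigonometric polynomial $\operatorname{Re}(p\bar q)$ is nonzero and has at least $2n$ zeros on $\mathbb T$. Its degree is at most the order of $\hat\Sigma$, which is therefore at least $n$. ∎

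Theorem 4 does not contradict the robust algorithm of [1], whose error budgets would forbid any reduction here. It shows that neither the external response nor the Gramian eigenvalues bound the order needed in the exact environment. For the same example with $\delta\le\varepsilon^2$, Theorem 2 gives error $3\varepsilon$ in a slightly damped environment, at an order that does not depend on $n$.

## VII. Conclusion

For stable passive interconnections, an accurate unstructured model of order $R$ guarantees accurate passive subsystem models of order about $m_CR/\varepsilon$. Up to logarithms, this is the worst-case price of preserving the interconnection. When both closed-loop Gramians decay, the price per external input and output is only polylogarithmic, and their eigenvalues enter an a priori error bound. The reduced subsystems remain accurate in a slightly damped environment, but not necessarily in the exact one.

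The constants and powers of $\ell$ have not been optimized, and we make no claim about computational cost. We have not shown that the dependence on $\tau_{R+1}/\varepsilon^2$ in Theorem 2 is sharp. The lower bound uses at least two inputs and a number of outputs that grows like $\log(1/\varepsilon)$, so the price for a single input and output remains open.
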